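\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}{Notation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Context-Extension Laws\\ for a Token-Aware Phase Attention Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

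\begin{document}
\maketitle

\begin{abstract}
Token-Aware Phase Attention (TAPA) scores a key at distance $t$ by $A\cos(2\pi t^\alpha\phi)$, where $A$ and $\phi$ depend on the tokens. We determine how far one such head can extend its context when scores are bounded and the label is a position drawn by a head of the same form. For mixing text, and a training length $L_0$ that exceeds the mixing time and resolves the phases, the excess loss at length $L$ is at most $C(L/L_0)^{8\alpha}$ times the excess loss at $L_0$. The exponent is optimal, and $C$ depends neither on the dimension nor on how $A$ and $\phi$ are computed. For Gaussian tokens in dimension $d$, a fixed query and a known amplitude, we then characterize the polynomial-size training schedules that reach a target length $d^{\Theta(1)}$. Stochastic gradient descent succeeds if every distance scale up to the target has $d\log^8 d$ effective examples. If one scale has at most $d^{1-\epsilon}$, then under the learning with errors assumption no polynomial-time learner asymptotically beats uniform attention, even when it has mastered short contexts. In this model, $k$ stages of $N$ examples therefore reach length $(N/d)^{k(1+1/(2\alpha))}$ and no further, up to factors $d^{o(1)}$.
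\end{abstract}

\section{Introduction}

Language models usually acquire long contexts in stages. They are pretrained on short sequences and then trained briefly on longer ones. With Rotary Positional Embedding (RoPE) \citep{su}, a new stage typically also requires rescaling the positions or frequencies \citep{pi,yarn}.

Wang, Shen, Munos, Zhan and Tian \citep{tapa} proposed Token-Aware Phase Attention (TAPA) to remove this intervention. They proved that, for smooth token distributions, the mean of a TAPA score vanishes at long range while its variance does not. Their main goals were extrapolation to unseen lengths and context extension by light training, and they supported these by experiments. Moments of a single score do not say how quickly the loss can grow beyond the training length, or how much context a training schedule can buy.

We answer both questions for a single head with bounded scores. The label is a position sampled from the attention of an unknown head of the same form, and the loss is cross-entropy.

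Our first result is that TAPA has no extrapolation cliff (Theorem~\ref{thm:extra}). On mixing text, once the training length $L_0$ exceeds the mixing time and resolves the phases, the excess losses satisfy
\[
\cE_L\le C\,(L/L_0)^{8\alpha}\,\cE_{L_0}\qquad\text{for all }L\ge L_0 .
\]
Tokens may be discrete, and amplitudes and phases may be computed by arbitrary deep networks on windows of text. The exponent cannot be lowered. For the value $\alpha=0.1$ used in \citep{tapa}, the growth is sublinear. We also show, for bilinear heads and bounded tokens with densities, that stochastic gradient descent (SGD) carries an accurate checkpoint from $L_0$ to $L$ with $O(\log^2(L/L_0))$ examples (Theorem~\ref{thm:cont}).

Our second result finds the limit of this procedure. We take Gaussian tokens in dimension $d$, a fixed query, a known amplitude, and sizes polynomial in $d$. An explicit quantity $n(T)$ counts the effective training examples at distance scale $T$. Then \textbf{the reachable context length is the first scale at which $n(T)$ falls below about $d$}. SGD from random initialization gets that far (Theorem~\ref{thm:sgd}). Under the learning with errors (LWE) assumption, no polynomial-time learner of any architecture gets further (Theorem~\ref{thm:hard}). Data beyond the first gap do not help, even when they suffice for a learner with unlimited computation (Theorem~\ref{thm:info}).

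In this Gaussian model we obtain the largest possible extension per stage, and hence the number of stages needed (Corollary~\ref{cor:stage}). We also find that removing distance bias, the design principle of \citep{tapa}, has a price. Among heads with an added bias $-\beta\log t$, $0\le\beta\le3$, only the one with $\beta=1$ can be learned efficiently at full length from $d^{1+o(1)}$ examples (Corollary~\ref{cor:bias}).

We do not treat stacks of global attention layers, and we have not optimized constants.

\section{Extrapolation Estimates for Token-Aware Phases}

\subsection{Background}

\begin{notation}
The query is $x$, and $y_t$ is the key at distance $t\ge1$. A context of length $L$ is $(x,y_1,\dots,y_L)$. We fix $\alpha\in(0,1]$ and $a>0$, and write $\gamma_t=2\pi t^\alpha$. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants.
\end{notation}

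\begin{definition}[Phase head]\label{def:head}
A \emph{phase head with $H$ channels} has scores
\begin{equation}\label{eq:score}
s_t(x,y)=\sum_{h=1}^H A_h(x,y)\cos\big(\gamma_t\,\phi_h(x,y)\big),
\qquad \sum_{h=1}^H|A_h|\le a,
\end{equation}
where $A_h$ and $\phi_h$ are measurable real functions. Its attention at length $L$ is the distribution $p(t)\propto\exp s_t(x,y_t)$ on $\{1,\dots,L\}$.
\end{definition}

TAPA is the case $H=1$. Its bilinear version has $A=x^\top\cM y$ and $\phi=x^\top\cN y$. Taking $\phi=0$ gives attention without positional encoding.

Following \citet{ildiz}, we view attention as a copying mechanism. An unknown \emph{teacher} head with attention $p^*$ draws a position $J\sim p^*$, and the learner is trained to predict $J$. The excess cross-entropy of a \emph{student} with attention $p$ at length $L$ is
\[
\cE_L=\E\,\KL(p^*\,\|\,p).
\]

\begin{definition}[Mixing text]\label{def:mix}
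Let $r\ge1$ and $0<\kappa\le1$. The text is \emph{$(r,\kappa)$-mixing} if there are a law $P$ and a probability kernel $Q_x$ with the following property. Whenever $t,t'\ge r$ and $|t-t'|\ge r$, the law of $(x,y_t,y_{t'})$ lies between $\kappa$ and $\kappa^{-1}$ times $P(dx)\,Q_x(dy)\,Q_x(dy')$.
\end{definition}

For example, let $x$ and $y_t$ be fixed-length windows from a stationary hidden Markov model with a finite, irreducible, aperiodic state chain. The condition holds with $\kappa=1/4$, and with $r$ equal to the window length plus a constant of the chain. A document-wide latent variable is also allowed, since it can be included in $x$.

\subsection{Extrapolation Without Further Training}

\begin{theorem}[No Extrapolation Cliff]\label{thm:extra}
There is $C=C(\alpha,H)$ with the following property. Let the text be $(r,\kappa)$-mixing. Let teacher and student be any phase heads with $H$ channels and $|\phi_h|\le\Phi$. If $L_0\ge8r$ and $L_0\ge C(1+\Phi L_0^\alpha)$, then
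\begin{equation}\label{eq:extra}
\cE_L\le C\,e^{4a}\kappa^{-2}\,(L/L_0)^{8\alpha H}\,\cE_{L_0}
\qquad\text{for all }L\ge L_0 .
\end{equation}
Conversely, for all $L\ge L_0\ge2$ and $\Phi>0$, some such pair of heads has $\cE_L\ge C^{-1}(L/L_0)^{8\alpha H}\cE_{L_0}>0$.
\end{theorem}

\paragraph{The condition on $\Phi$.}
The condition says that, near distance $L_0$, the cosine advances by a small angle between neighboring positions. This excludes aliasing. For $\alpha<1$ it holds for all large $L_0$.

\paragraph{The role of token awareness.}
The exponent counts the frequencies that occur \emph{in one score}. A TAPA head may use a different frequency for every pair of tokens, but each score contains only one. Its exponent is therefore $8\alpha$ in every dimension. A rotary head can combine all of its frequencies in one score. Indeed, for $\alpha=1$ our extremal example is a pair of rotary heads of dimension $D=4H$ with sufficiently slow shared frequencies, and its exponent is $2D$.

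\subsection{Direct Continual Pretraining}

The next result extends the context by ordinary training. Both matrices are trained, the query is random, and the encoding stays unchanged.

\begin{theorem}[Light Context Extension]\label{thm:cont}
Let the text be $(r,\kappa)$-mixing, with tokens in the unit ball of $\R^d$, and suppose $P$ and $Q_x$ have densities. Let the teacher be a bilinear TAPA head with $\cM^*\ne0$ and $\cN^*\ne0$. There are $C_1,C_2$, depending only on these data and $\alpha$, such that the following holds for all $L_0\ge C_1$, $j\ge1$ and $0<\epsilon\le1/C_1$.

Start from weights with $\|\cM-\cM^*\|_F^2+L_0^{2\alpha}\|\cN-\cN^*\|_F^2\le\epsilon$, and put $\eta=\epsilon/j$. For $T=2L_0,4L_0,\dots,2^jL_0$, run $\lceil C_1/\eta\rceil$ steps of SGD on fresh examples of length $T$, with step sizes $\eta$ for $\cM$ and $\eta T^{-2\alpha}$ for $\cN$. Then $\cE_{2^jL_0}\le\sqrt\epsilon$ with probability at least $1-C_2\sqrt\epsilon$.
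\end{theorem}

Theorems~\ref{thm:extra} and~\ref{thm:cont} are proved in Appendices~\ref{app:extra} and~\ref{app:cont}.

\section{The Reachable Context Length}\label{sec:reach}

Theorem~\ref{thm:cont} visits every dyadic length. We now ask which lengths can be skipped. To obtain the sharp dependence on dimension, we fix the query and the amplitude. The bilinear phase then becomes a linear function of the key.

\begin{definition}[Gaussian model]\label{def:gauss}
The keys $y_t\sim N(0,I_d)$ are independent. A unit vector $w\in\R^d$ gives scores $s_t(w)=a\cos(\gamma_t\,w^\top y_t)$. A \emph{distance prior} is a finitely supported, non-increasing probability vector $\nu$ on $\{1,2,\dots\}$ with $\nu(1)\le8/9$. An example with prior $\nu$ consists of the keys on its support and a label with
\[
\Pr(J=t\mid y)\propto\nu(t)\exp s_t(w^*).
\]
A \emph{corpus} consists of $N$ independent examples with known priors $\nu_1,\dots,\nu_N$ and a common unknown unit vector $w^*$.
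\end{definition}

A uniform prior gives plain TAPA at the corresponding length. Other priors add a known distance bias $\log\nu(t)$ to the scores.

We always test at a target length $L$ with the uniform prior, so that all depths count equally. We let $d\to\infty$ with $a,\alpha,C_0$ fixed. We assume $L\ge d^{1/C_0}$, and that $L$, $N$ and all example lengths are at most $d^{C_0}$.

\begin{definition}[Effective sample size]
For an integer $T\ge1$, put
\begin{equation}\label{eq:n}
\omega_i(T)=\sum_{t\le T}\nu_i(t)\Big(\frac tT\Big)^{2\alpha},
\qquad n(T)=\sum_{i=1}^N\omega_i(T).
\end{equation}
\end{definition}

We use the following form of SGD with a growing window.
\begin{enumerate}
\item Draw $w$ uniformly from the sphere. Assign each example uniformly at random to one of the windows $T=1,2,4,\dots,2^{\lfloor\log_2L\rfloor}$.
\item Treat the windows in increasing order. In window $T$, process its examples until their weights $\omega_i(T)$ sum to at least $d\log^{13/2}d$.
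\item For each example, set the student's scores $s_t$ with $t>T$ to zero and compute the spherical gradient of the cross-entropy. Take a step of size $T^{-2\alpha}/(d\log^5d)$ and renormalize $w$.
\end{enumerate}

\begin{theorem}[SGD Reaches the First Gap]\label{thm:sgd}
In the Gaussian model, suppose $n(T)\ge d\log^8d$ for every $T\le L$. Then for every $w^*$, the algorithm returns a head with $\cE_L=O(\log^{-2}d)$, with probability $1-o(1)$.
\end{theorem}

The converse uses the standard polynomial hardness of LWE, in the following form.

\begin{assumption}[LWE]\label{ass:lwe}
Fix any constant $C$. Let $q$ be the least prime above $k^C$, and let $s$ be uniform in $\{\pm1\}^k$. An LWE sample is $(\xi,\ s^\top\xi+e\bmod q)$, where $\xi$ is uniform in $\Z_q^k$ and $e$ is a discrete Gaussian of width $k^2$. No circuit family of size $\mathrm{poly}(k)$ distinguishes $k^C$ such samples from uniform elements of $\Z_q^{k+1}$ with non-negligible advantage.
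\end{assumption}

By \citep{regev,micciancio}, this follows from the non-uniform quantum hardness of approximating standard worst-case lattice problems within polynomial factors.

A \emph{learner} receives the corpus and the keys of a test example, and outputs any distribution $\hat p$ on $\{1,\dots,L\}$. Its \emph{gain} over uniform attention is $G=\E\log(L\hat p(J))$. The teacher's gain is at least a positive constant.

\begin{theorem}[No Efficient Learner Passes the First Gap]\label{thm:hard}
Suppose Assumption~\ref{ass:lwe} holds, and fix $\epsilon>0$. In the Gaussian model, let $w^*$ be uniform on the sphere, and suppose $n(T)\le d^{1-\epsilon}$ for some $T\le L$. Then every polynomial-time learner has $G\le d^{-c}$ for all large $d$, where $c=c(\alpha,\epsilon,C_0)>0$. In particular, its expected excess loss is bounded away from zero.
\end{theorem}

\paragraph{Interpretation.}
Informally, labels at distances up to $T$ locate $w^*$ to within $T^{-\alpha}\sqrt{d/n(T)}$. If $n(T)\gg d$, the phase at distance $2T$ is known to a fraction of a turn, and gradient descent can refine it. If $n(T)\ll d$, the phases beyond $T$ are uncertain by many turns. Finding the numbers of turns is then a lattice problem.

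With unlimited computation, gaps do not matter.

\begin{theorem}\label{thm:info}
In the Gaussian model, put $\bar n(L)=n(L)+\sum_i\sum_{t>L}\nu_i(t)$. If $\bar n(L)\ge d\log^3d$, then maximum likelihood over a fine net of the sphere returns a head with $\cE_L=O(1/\log d)$, with probability $1-o(1)$.
\end{theorem}

Theorems~\ref{thm:sgd}, \ref{thm:hard} and~\ref{thm:info} are proved in Appendices~\ref{app:sgd}, \ref{app:hard} and~\ref{app:info}.

\section{Consequences for Long-Context Training}

We remain in the Gaussian model and grant Assumption~\ref{ass:lwe}. A length is \emph{reachable} if the conclusion of Theorem~\ref{thm:sgd} holds, and \emph{unreachable} if that of Theorem~\ref{thm:hard} holds. Powers of $d$ are rounded up. The proofs are in Appendix~\ref{app:info}.

\subsection{Staged Context Extension}

\begin{corollary}\label{cor:stage}
Fix $k$ and positive numbers $b_j,\ell_j,\ell$. Let stage $j\le k$ contain $N_j=d^{1+b_j}$ examples of length $L_j=d^{\ell_j}$ with uniform priors. The length $d^\ell$ is reachable if the intervals
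\[
\big(\ell_j-b_j,\ \ell_j+b_j/(2\alpha)\big),\qquad j=1,\dots,k,
\]
cover $[0,\ell]$. It is unreachable if their closures do not.

In particular, suppose every $b_j$ equals $b$. Some choice of lengths reaches $d^\ell$ if $\ell<kb\,(1+\frac1{2\alpha})$, and no choice does if $\ell>kb\,(1+\frac1{2\alpha})$.
\end{corollary}

Consider a successful pretraining stage, so that $b_1>\ell_1$. Up to factors $d^{o(1)}$, one further stage can be learned at its own length exactly when
\[
\frac{L_2}{L_1}\le\Big(\frac{N_1}d\Big)^{1/(2\alpha)}\,\frac{N_2}d .
\]
For small $\alpha$, most of the permitted extension can thus be paid for with short pretraining data. The restriction is purely computational, since by Theorem~\ref{thm:info} the second stage alone contains enough information. A doubling schedule with $d\log^9d$ examples per stage has no gap and reaches every polynomial length.

\subsection{The Price of Removing Distance Bias}

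\begin{corollary}\label{cor:bias}
Let all $N$ examples have length $L$ and prior $\nu(t)\propto t^{-\beta}$, with $\beta\in[0,3]$ fixed. Put $\chi=1-\beta$ for $\beta\le1$, and $\chi=\min\{\beta-1,2\alpha\}$ for $\beta\ge1$. For each fixed $\epsilon>0$, the length $L$ is reachable if $N\ge d^{1+\epsilon}L^\chi$, and unreachable if $N\le d^{1-\epsilon}L^\chi$.
\end{corollary}

The exponent $\chi$ vanishes only at $\beta=1$. That head gives comparable attention to every dyadic range of distances, so its data contain their own curriculum. The unbiased head, $\beta=0$, needs about $L$ times more examples. The bias here belongs to the head that generates the data. Adding one to the student alone cannot evade Theorem~\ref{thm:hard}.

\section{Related Work}

\paragraph{Positional encoding and extrapolation.}
The architecture and the questions studied here come from \citep{tapa}. Another data-dependent phase is proposed in \citep{darope}. Interpolation error for RoPE scores is bounded in \citep{pi}, and more recent analyses address RoPE's failure modes \citep{wu} and implicit bias \citep{singh}. General frameworks for length generalization give identification in the limit \citep{huang}, or sufficient training lengths that depend on weight norms \citep{izzo}. Theorem~\ref{thm:extra} is a multiplicative comparison of losses with an optimal exponent. It rests on Nazarov's form of Tur\'an's lemma \citep{nazarov}, whose discrete versions appear in \citep{friedland}. The idea of transferring losses between distributions through such inequalities was used for polynomials in \citep{kalavasis}.

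\paragraph{Curricula and distance bias.}
Short-to-long training helps in practice \citep{shortformer,skyladder}. Experiments also link effective context length to the distances seen in training \citep{an}, and show that long attention patterns are slow to learn \citep{baherwani}. Benefits of easy examples have been proved against noisy gradient descent for parities \citep{abbe}, and against statistical query learners for compositions of permutations \citep{easyhard}. Section~\ref{sec:reach} gives a threshold for arbitrary mixtures of lengths, with a lower bound that allows the learner to have solved the short task already. Logarithmic biases appear in \citep{kerple}, and comparable attention across scales is advocated in \citep{anson}.

\paragraph{Periodic functions and lattices.}
Continuous LWE, and the use of rejection sampling to obtain periodically modulated Gaussians from it, are due to \citep{clwe}. The closest hardness result concerns a periodic neuron with one high frequency \citep{song}. Our conversion of LWE samples to Gaussian samples follows \citep{gupte}, and our treatment of Gaussian side information follows the idea of \citep{brakerski,kim}. The additional work here is to simulate softmax labels at all frequencies together while leaking only what the short distances reveal. This is what places the threshold at $d^{1\pm o(1)}$. The upper bound combines coarse-to-fine phase estimation \citep{kitaev} with a drift analysis of spherical SGD in the spirit of \citep{benarous}.

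\newpage
\appendix

\section{Proof of Theorem \ref{thm:extra}}\label{app:extra}

We need a bound on exponential sums in terms of their values at integer distances. It is proved in Appendix~\ref{app:turan}.

\begin{lemma}\label{lem:turan}
Let $g(u)=\sum_{j=1}^mc_je^{2\pi i\lambda_ju}$ with real $|\lambda_j|\le\Phi$, and let $I=[3L_0/4,L_0]\cap\Z$. There is $C=C(\alpha,m)$ such that, if $L_0\ge C(1+\Phi L_0^\alpha)$, then
\[
|g(t^\alpha)|^2\le C\Big(\frac t{L_0}\Big)^{2\alpha(m-1)}\frac1{L_0}\sum_{l\in I}|g(l^\alpha)|^2
\qquad\text{for all }t\ge L_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:extra}]
Put $f_t=(s_t-s_t^*)(x,y_t)$ and
\[
W_L=\min_{z\in\R}\frac1L\sum_{t\le L}(f_t-z)^2=\frac1{2L^2}\sum_{t,t'\le L}(f_t-f_{t'})^2 .
\]
Let $p_u$ be the softmax of $s^*+uf$. Taylor's formula for the log-partition function gives $\KL(p^*\|p)=\int_0^1(1-u)\Var_{p_u}(f)\,du$. Since $e^{-2a}\le Lp_u(t)\le e^{2a}$,
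\begin{equation}\label{eq:klvar}
\tfrac12e^{-2a}\,\E W_L\le\cE_L\le\tfrac12e^{2a}\,\E W_L .
\end{equation}
The interval $[L_0/4,L_0/2]$ contains at least $L_0/8$ integers. By averaging, one of them, $t'$, satisfies
\begin{equation}\label{eq:ref}
\frac1{L_0}\sum_{t\le L_0}\E(f_t-f_{t'})^2\le16\,\E W_{L_0}.
\end{equation}

Fix $(x,y,y')$. As a function of $u=t^\alpha$, the quantity
\[
(s_t-s_t^*)(x,y)-(s_{t'}-s_{t'}^*)(x,y')
\]
is an exponential sum with the $4H+1$ frequencies $0$, $\pm\phi_h(x,y)$ and $\pm\phi_h^*(x,y)$. Apply Lemma~\ref{lem:turan} and integrate against $P(dx)Q_x(dy)Q_x(dy')$. Definition~\ref{def:mix} applies to $(t,t')$ for every $t\ge3L_0/4$. Using its upper bound on the left and its lower bound on the right, we get, for $L_0<t\le L$,
\[
\E(f_t-f_{t'})^2\le C\kappa^{-2}\Big(\frac L{L_0}\Big)^{8\alpha H}\frac1{L_0}\sum_{l\in I}\E(f_l-f_{t'})^2 .
\]
Now take $z=f_{t'}$ in the definition of $W_L$. The terms with $t\le L_0$ are bounded by \eqref{eq:ref}, and the others by the last display and \eqref{eq:ref}. Hence $\E W_L\le C\kappa^{-2}(L/L_0)^{8\alpha H}\E W_{L_0}$. Together with \eqref{eq:klvar}, this proves \eqref{eq:extra}.

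For the converse, choose $(b_1,\dots,b_{2H})\ne0$ with $\sum_j|b_j|\le a$ and $\sum_jb_jj^{2l}=0$ for $1\le l<2H$. The Vandermonde determinant shows that $\sum_jb_jj^{4H}\ne0$. Give the student the constant amplitudes $b_j$ and phases $j\epsilon$ for $j\le H$. Give the teacher the amplitudes $-b_j$ and phases $j\epsilon$ for $j>H$. For fixed $L$ and $\epsilon\to0$,
\[
f_t=\sum_jb_j+c'\epsilon^{4H}t^{4\alpha H}+O(\epsilon^{4H+2}),\qquad c'\ne0,
\]
and every $p_u$ tends to the uniform distribution. So $\cE_L/\cE_{L_0}$ tends to the ratio of the variances of $t^{4\alpha H}$ on $\{1,\dots,L\}$ and on $\{1,\dots,L_0\}$. This ratio is $\asymp(L/L_0)^{8\alpha H}$.
\end{proof}

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

The following standard estimate is used here and in Appendix~\ref{app:sgd}.

\begin{lemma}\label{lem:drift}
Let $X_0,\dots,X_S\ge0$ be adapted to $(\mathcal F_i)$. Let $\theta_i\in[0,1]$ be deterministic, with sum $\Theta$. Suppose $\E[X_{i+1}\mid\mathcal F_i]\le(1-\theta_i)X_i+\theta_i\zeta$ whenever $X_0,\dots,X_i\le M$. Let $\mathcal G$ be the event that all $X_i\le M$. Then
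\[
\Pr(\mathcal G^c)\le\frac{\E X_0+\Theta\zeta}M,
\qquad \E[X_S\one_{\mathcal G}]\le e^{-\Theta}\E X_0+\zeta .
\]
\end{lemma}

\begin{proof}
For the first bound, stop the process when it first exceeds $M$ and apply Markov's inequality. For the second, the numbers $m_i=\E[X_i\one_{\{X_0,\dots,X_i\le M\}}]$ satisfy $m_{i+1}\le(1-\theta_i)m_i+\theta_i\zeta$.
\end{proof}

When we apply the lemma to successive stages, we set $X=0$ after a failure.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
At length $T$ use the coordinates $\vartheta=(\cM-\cM^*,\,T^\alpha(\cN-\cN^*))$. In these coordinates the algorithm is SGD with step size $\eta$. On $|\vartheta|\le1$, the scores and their first three derivatives are bounded uniformly in $t\le T$ and in $T$. The first three derivatives of the loss are then bounded uniformly too, because derivatives of the log-partition function are cumulants under the attention distribution.

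The function $\cE_T$ and its gradient vanish at $\vartheta=0$. Its Hessian there, in a unit direction $(U,V)$, is $\E\Var_{p^*}(\dot s)$, where
\[
\dot s_t=x^\top Uy\,\cos(\gamma_tx^\top\cN^*y)-2\pi(t/T)^\alpha(x^\top\cM^*y)(x^\top Vy)\sin(\gamma_tx^\top\cN^*y).
\]
Write the variance as a sum over pairs, and keep only $t\in[3T/4,T]$ and $t'\in[T/4,T/2]$. By mixing, the Hessian is at least $c\min_{3T/4\le t\le T}\E_P\Var_{Q_x}(\dot s_t)$.

For almost every $x$ we have $\cN^{*\top}x\ne0$. The Riemann--Lebesgue lemma and dominated convergence give
\[
\E_P\Var_{Q_x}(\dot s_t)=\tfrac12\E_P\E_{Q_x}\big[(x^\top Uy)^2+4\pi^2(t/T)^{2\alpha}(x^\top\cM^*y)^2(x^\top Vy)^2\big]+o(1)
\]
as $T\to\infty$, uniformly over these $t$ and unit $(U,V)$. The main term is at least $c$, since a nonzero polynomial is nonzero almost everywhere. The bound on third derivatives now yields $M>0$ such that, for all large $T$ and $|\vartheta|^2\le M$,
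\[
\langle\nabla\cE_T(\vartheta),\vartheta\rangle\ge c|\vartheta|^2,\qquad\cE_T(\vartheta)\le C|\vartheta|^2 .
\]

Thus $X=|\vartheta|^2$ satisfies Lemma~\ref{lem:drift} with $\theta_i=c\eta$ and $\zeta=C\eta$. Choose $C_1$ large enough that $e^{-\Theta}\le1/8$ in each stage. Doubling $T$ multiplies $X$ by at most $4$, so the mean of $X$ after stage $i$ is at most $2^{-i}\epsilon+C\eta$. The failure probabilities sum to at most $C(\epsilon+j\eta)=O(\epsilon)$. Markov's inequality at the last stage finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

The next lemma describes the population loss. It is proved in Appendix~\ref{app:land}.

\begin{lemma}\label{lem:land}
For an example with prior $\nu$, the expectation $\E[\one_{\{J=t\}}s_t(w)]$ is a smooth even function $F_t(m)$ of $m=w^\top w^*$. With constants depending only on $a$,
\begin{equation}\label{eq:Fprime}
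F_t'(m)\asymp\nu(t)\,\gamma_t^2\,e^{-\gamma_t^2}\sinh(\gamma_t^2m)\qquad(0\le m\le1).
\end{equation}
The divergence between the laws of the example under $w^*$ and $w$ satisfies
\begin{equation}\label{eq:KL}
\KL\asymp\sum_t\nu(t)\min\{1,\ t^{2\alpha}(1-|m|)\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Write $\lambda=\log d$ and $\eta=1/(d\lambda^5)$. There are $O(\lambda)$ windows, and all weights lie in $[0,1]$. By the Chernoff bound, with probability $1-o(1)$ every window receives weight at least $cd\lambda^7$, which is more than it needs. Fix such an assignment.

With probability $1-O(\lambda^{-1/2})$, the initial overlap satisfies $m^2\ge1/(d\lambda)$. Replacing $w^*$ by $-w^*$ if necessary, assume $m>0$. In window $T$ we track
\[
Y=m^{-2}-1,\qquad X=T^{2\alpha}Y .
\]
We use the ceiling $M=d\lambda^2$ for $T=1$, and $M=1$ afterwards. Consider one step with $X\le M$, prior $\nu$, weight $\omega$ and spherical gradient $g$. In every window we then have $T^{2\alpha}(1-m)\le1$.

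\emph{Mean of the gradient.} By rotation invariance, the expected log-partition function of the student is constant on the sphere. Hence
\[
\E g=-\Lambda\,(w^*-mw),\qquad\Lambda=\sum_{t\le T}F_t'(m).
\]
For $t\le T$ we have $\gamma_t^2(1-m)\le4\pi^2$, so
\[
e^{-\gamma_t^2}\sinh(\gamma_t^2m)=\tfrac12e^{-\gamma_t^2(1-m)}\big(1-e^{-2\gamma_t^2m}\big)\ge cm .
\]
By \eqref{eq:Fprime}, $\Lambda\ge c\,m\,\omega T^{2\alpha}$.

\emph{Second moments.} Let $p$ be the student's attention and $\bar y_t=(I-ww^\top)y_t$. Then
\begin{equation}\label{eq:grad}
g=a\sum_{t\le T}\big(\one_{\{J=t\}}-p(t)\big)\,\gamma_t\sin(\gamma_tw^\top y_t)\,\bar y_t .
\end{equation}
Both $p(t)$ and $\Pr(J=t\mid y)$ are at most $e^{2a}\nu(t)$. Jensen's inequality gives $\E(v^\top g)^2\le C\omega T^{2\alpha}$ for every unit vector $v$.

\emph{One step.} Put $h=-\eta T^{-2\alpha}g$ and $\xi=h^\top w^*/m$. Since $h\perp w$, the updated potential satisfies
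\[
1+Y^+=(1+Y)(1+|h|^2)(1+\xi)^{-2}.
\]
For $|\xi|\le1/2$, the overlap stays positive and $(1+\xi)^{-2}\le\min\{4,\,1-2\xi+8\xi^2\}$. For $|\xi|>1/2$ we have $-2\xi+8\xi^2\ge0$. In all cases, therefore,
\[
Y^+\one_{\{|\xi|\le1/2\}}\le Y+(1+Y)\big(-2\xi+8\xi^2+4|h|^2\big).
\]
By \eqref{eq:grad} and $1/m\le\lambda\sqrt{2d}$, the event $|\xi|>1/2$ forces $|\bar y_t^\top w^*|\ge c\sqrt d$ for some $t\le T$. Summed over all steps, its probability is at most $2NLe^{-cd}=o(1)$. We count it as a failure and set $X=0$ from then on.

The moment estimates give
\[
(1+Y)\,\E\xi\ge c\eta\omega Y,\qquad
\E\xi^2+\E|h|^2\le C\eta^2\omega T^{-2\alpha}(1+Y+d).
\]
Since $\eta(1+Y+d)\le3\lambda^{-3}$ and $Y\le X$, it follows for large $d$ that
\[
\E X^+\le(1-c\eta\omega)X+C\eta\omega\lambda^{-3}.
\]

\emph{All windows.} Lemma~\ref{lem:drift} applies in each window with $\Theta\asymp\lambda^{3/2}$ and $\zeta=C\lambda^{-3}$. The first window starts with $X\le d\lambda$. It fails with probability $O(1/\lambda)$ and ends with mean $O(\lambda^{-3})$. Doubling $T$ multiplies $X$ by at most $4$. So each later window starts and ends with mean $O(\lambda^{-3})$, and fails with probability $O(\lambda^{-3/2})$. The total failure probability is $o(1)$.

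By Markov's inequality, the final value satisfies $X\le\lambda^{-2}$ with probability $1-o(1)$. The last window has $T>L/2$, so \eqref{eq:KL} gives $\cE_L\le CL^{2\alpha}(1-m)\le CX$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
The teacher's gain is the excess loss of the zero score. It is at least $c$ by \eqref{eq:klvar}, because the teacher's scores are independent with variances $\frac{a^2}2(1-e^{-\gamma_t^2})^2$.

We turn a learner into an LWE distinguisher. Short distances are simulated from noisy linear measurements of $w^*$, and the LWE secret is planted in the uncertainty that these measurements leave. Below, ``negligible'' means $d^{-\omega(1)}$. As usual, real numbers are computed to polynomially many bits, and we suppress the rounding errors.

\paragraph{Step 1: the cut.}
Let $\Pi=\sum_i\nu_i$, which is non-increasing. For integers $b\ge1$ and $T'\le T$,
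\[
n(bT)\le b\,n(T),\qquad n(T')\le(T/T')^{2\alpha}n(T).
\]
The first inequality follows by grouping $t$ according to $l=\lceil t/b\rceil$, and using $\Pi(t)\le\Pi(l)$ and $t\le bl$. The second is immediate.

Put $\delta=\min\{\epsilon/8,\,1/(4C_0)\}$ and $b=\lceil d^\delta\rceil$. Replace the given $T$ by $bT$ if $T<b$, and by $\lfloor L/b\rfloor$ if $T>L/b$. For large $d$ we obtain
\begin{equation}\label{eq:cut}
d^\delta\le T\le Ld^{-\delta},\qquad n(T)\le d^{1-\epsilon/2}.
\end{equation}
Call distances up to $T$ \emph{near}, and the others \emph{far}. Set
\[
\delta_1=\alpha\delta/4,\qquad k=\lceil d^{\delta_1}\rceil,\qquad B=\lceil\log^2d\rceil .
\]

\paragraph{Step 2: softmax by rejection sampling.}
Let $K(\theta)=\frac12e^{a\cos(2\pi\theta)-a}$. For example $i$, draw $B$ independent proposals from $\nu_i$. Accept each proposal $t$ independently with probability $K(t^\alpha w^{*\top}y_{i,t})$. The label is the first accepted proposal, or the first proposal if none is accepted. Given the keys and at least one acceptance, the label has exactly the required law. Since $K\ge\frac12e^{-2a}$, the total error is negligible.

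Generate the test example in the same way, but with proposals uniform on $\{T+1,\dots,L\}$. This changes its law by at most $BT/L\le d^{-\delta_1}$ in total variation.

\paragraph{Step 3: near proposals.}
The Fourier coefficients of the entire periodic function $K$ satisfy $|K_j|\le Ce^{-|j|}$. Define
\[
\widetilde K(\theta)=\sum_{|j|\le B}K_j\,e^{2\pi^2j^2/B^2}e^{2\pi ij\theta}.
\]
Then $\|\widetilde K-K\|_\infty=O(B^{-2})$, so $0\le\widetilde K\le1$ for large $d$. For a standard normal $Z$,
\begin{equation}\label{eq:deconv}
\E\,\widetilde K(\theta+Z/B)=K(\theta)+O(e^{-B}).
\end{equation}

Write $w^*=g/|g|$ with $g\sim N(0,I_d)$. Draw all proposals and all near keys. For each near proposal, with distance $t$ and key $y$, draw a measurement
\[
z=t^\alpha g^\top y+\frac{\sqrt d}{2B}\,Z
\]
with fresh noise. Except with negligible probability, $\sqrt d/2\le|g|\le2\sqrt d$. In that case add to $z/|g|$ an independent centered normal variable of variance $B^{-2}(1-d/(4|g|^2))$. The result is $t^\alpha w^{*\top}y$ plus normal noise of variance $B^{-2}$. Accept the proposal with probability $\widetilde K$ of this value.

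Given $g$, the keys and the proposals, these decisions are independent. By \eqref{eq:deconv}, they change the experiment negligibly. They use $g$ only through the measurements and $|g|$.

\paragraph{Step 4: the remaining uncertainty.}
Given the proposals, near keys and measurements, $g$ is Gaussian with a computable mean $\mu_0$ and precision matrix
\[
\Gamma=I_d+\frac{4B^2}d\sum_{\text{near proposals}}t^{2\alpha}yy^\top .
\]
By \eqref{eq:n} and \eqref{eq:cut}, for large $d$,
\[
\frac1d\,\E\tr\Gamma=1+\frac{4B^3\,T^{2\alpha}n(T)}d\le T^{2\alpha}d^{-4\delta_1}.
\]
Define $\sigma$ by $\sigma^{-2}=2T^{2\alpha}d^{-3\delta_1}$. Let $E$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\sigma^{-2}$. With probability at least $1-d^{-\delta_1}$, the mean eigenvalue is at most $\sigma^{-2}/2$, and then $\dim E\ge d/2$.

Let $P_E$ be the orthogonal projection onto $E$. Since $\Gamma^{-1}\succeq\sigma^2P_E$, a posterior draw can be written as
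\[
g=\mu_1+\sigma\zeta,\qquad\mu_1\sim N(\mu_0,\Gamma^{-1}-\sigma^2P_E),\quad\zeta\sim N(0,P_E),
\]
with independent summands. Let $F=E\cap\mu_1^\perp$, and put
\[
\mu=\mu_1+\sigma(\zeta-P_F\zeta),\qquad\rho=\sigma|P_F\zeta| .
\]
Then $g=\mu+\rho u$, where $u$ is uniform on the unit sphere of $F$ given $\mu,\rho,F$ and the conditioning data. Moreover $\mu\perp F$, so $|g|^2=|\mu|^2+\rho^2$ does not depend on $u$.

The reduction draws the measurements using a temporary copy of $g$, discards that copy, and samples $\mu,\rho,F$ as above. It can then make every near decision without knowing $u$. It aborts unless
\[
\dim E\ge d/2,\qquad\rho\ge\sigma\sqrt d/2,\qquad\sqrt d/2\le|g|\le2\sqrt d .
\]
Since $\dim F\ge\dim E-1$, it aborts with probability $O(d^{-\delta_1})$.

Finally it draws a uniformly random linear isometry $O:\R^k\to F$. With $s$ the unknown LWE secret, we \emph{define} $u=Os/\sqrt k$. For every $s$, this vector has the required uniform law.

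\paragraph{Step 5: far keys.}
At a far distance $t$,
\begin{equation}\label{eq:far}
t^\alpha w^{*\top}y=\frac{t^\alpha\mu^\top y}{|g|}+\tau_t\,s^\top O^\top y,
\qquad\tau_t=\frac{t^\alpha\rho}{|g|\sqrt k}\ge\frac{T^\alpha\sigma}{4\sqrt k}\ge\frac{d^{\delta_1}}8 .
\end{equation}
Use one input sample $(\xi,\upsilon)\in\Z_q^{k}\times\Z_q$ for each far key of each example, including the test example. Add an independent uniform $[0,1)$ variable to each coordinate and divide by $q$. Call the result $(\xi',\upsilon')$. Then $\xi'$ is uniform on $[0,1)^k$.

Draw $v\sim N(0,\tau_t^2I_k)$ conditioned on $v\equiv\xi'\pmod{\Z^k}$. This is a product of one-dimensional discrete Gaussians. By Poisson summation, $N(0,\tau_t^2I_k)$ reduced modulo $\Z^k$ is within $O(ke^{-2\pi^2\tau_t^2})$ of uniform. Hence $v$ is negligibly far from an unconditioned Gaussian. With independent $y'\sim N(0,I_d-OO^\top)$, set
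\[
y=Ov/\tau_t+y',\qquad\hat\theta=t^\alpha\mu^\top y/|g|+\upsilon' .
\]
Use $y$ as the key, and accept each proposal of this key with probability $K(\hat\theta)$.

Suppose the input consists of LWE samples. Except with negligible probability, all errors are at most $k^3$. Since $s$ is integral, $s^\top v\equiv s^\top\xi'\equiv\upsilon'+O(k^3/q)\pmod1$. By \eqref{eq:far}, $\hat\theta$ equals $t^\alpha w^{*\top}y$ modulo $1$, up to $O(k^3/q)$.

Choose the constant in Assumption~\ref{ass:lwe} so large that there are enough samples and $(N+1)Bk^3/q\le1/d$. Since $K$ is Lipschitz, the simulated corpus and test example are together within $O(d^{-\delta_1})$ of the true experiment in total variation.

\paragraph{Step 6: the distinguisher.}
Run the learner and, with $J$ the test label, compute
\[
\psi=\max\{\log(L\hat p(J)),\,-\log d\}\in[-\log d,\ \log L].
\]
Set $\psi=0$ after an abort. On LWE input, Step 5 gives $\E\psi\ge G-O(d^{-\delta_1}\log d)$.

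On uniform input, the values $\hat\theta\bmod1$ are independent, uniform, and independent of all keys and proposals. By symmetry, the test label is uniform on $\{T+1,\dots,L\}$ given everything the learner sees. Jensen's inequality gives
\[
\E\psi\le\log\Big(\frac L{L-T}+\frac1d\Big)=O(d^{-\delta}).
\]
Output $1$ with probability $(\psi+\log d)/\log(Ld)$. If $G>d^{-\delta_1/2}$ for infinitely many $d$, this test has inverse-polynomial advantage for infinitely many $k$. Its size is polynomial in $k$, with the priors given as advice. This contradicts Assumption~\ref{ass:lwe}.
\end{proof}

\section{Proofs of Theorem \ref{thm:info} and the Corollaries}\label{app:info}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Take a net of mesh $d^{-C}$ and size $e^{O(d\log d)}$, and let $w'$ be its point nearest to $w^*$. For large $C$, \eqref{eq:KL} and Pinsker's inequality show that the corpus laws under $w^*$ and $w'$ differ by $o(1)$. So we may assume the corpus comes from $w'$.

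The probability that a fixed $w$ has likelihood at least that of $w'$ is at most the Hellinger affinity of the two corpus laws. Each example has log-likelihood ratio bounded by $4a$, so its squared Hellinger distance is at least $c\KL$. Using \eqref{eq:KL} and $\min\{1,uv\}\ge\min\{1,u\}\min\{1,v\}$, the affinity is at most
\[
\exp\Big(-c\,\bar n(L)\min\{1,\ L^{2\alpha}(1-|w^\top w'|)\}\Big).
\]
A union bound excludes all net points with $L^{2\alpha}(1-|w^\top w'|)\ge1/\log d$. Since $L^{2\alpha}|w'-w^*|\le1/d$ for large $C$, the claim follows from \eqref{eq:KL}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stage}]
A uniform prior of length $L_j$ has weight $\asymp\min\{T/L_j,\,(L_j/T)^{2\alpha}\}$. So at $T=d^u$ we have $n(T)\asymp d^{1+e(u)}$, where
\[
e(u)=\max_j\big(b_j+\min\{u-\ell_j,\ 2\alpha(\ell_j-u)\}\big).
\]
The continuous function $e$ is positive on the stated open intervals and negative outside their closures. If the intervals cover $[0,\ell]$, its minimum there is positive and Theorem~\ref{thm:sgd} applies. If the closures miss a point, Theorem~\ref{thm:hard} applies. For the last claim, each interval has length $b(1+\frac1{2\alpha})$, and the intervals can be placed consecutively with arbitrarily small overlaps.
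\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
We have $n(T)=NT^{-2\alpha}\sum_{t\le T}t^{2\alpha-\beta}\big/\sum_{t\le L}t^{-\beta}$. Up to logarithmic factors, this is
\[
N\,T^{\max\{1-\beta,\,-2\alpha\}}\,L^{-\max\{1-\beta,\,0\}} .
\]
The last expression is smallest at $T=1$ when $\beta\le1$, and at $T=L$ when $\beta\ge1$. Its minimum is $NL^{-\chi}$. Apply Theorems~\ref{thm:sgd} and~\ref{thm:hard}.
\end{proof}

\section{Proof of Lemma \ref{lem:turan}}\label{app:turan}

\begin{proof}
The Tur\'an--Nazarov inequality \citep{nazarov} gives an absolute constant $C_*\ge1$ with the following property. If $g$ is an exponential sum with at most $m$ real frequencies, $U$ is an interval, and $E\subset U$ has positive measure, then
\begin{equation}\label{eq:TN}
\sup_U|g|\le\big(C_*|U|/|E|\big)^{m-1}\sup_E|g| .
\end{equation}
Let $E=[(3L_0/4)^\alpha,L_0^\alpha]$ and $S=\sup_E|g|$. We may assume $S>0$. By \eqref{eq:TN} with $U=[0,t^\alpha]$, it suffices to show that $|g(l^\alpha)|\ge cS$ for at least $cL_0$ integers $l\in I$.

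We first claim that
\begin{equation}\label{eq:bern}
\sup_E|g'|\le C(\Phi+|E|^{-1})\,S .
\end{equation}
Rescale any subinterval of $E$ of length $(\Phi+|E|^{-1})^{-1}$ to $[0,1]$. There $g$ solves $\prod_j(\partial-2\pi i\lambda_j')g=0$ with $\lambda'\in[-1,1]^m$. Solutions depend continuously in $C^1[0,1]$ on $\lambda'$ and on the initial data. Initial data on the unit sphere of $\mathbb C^m$ never give the zero solution. By compactness, $\sup|g'|\le C(m)\sup|g|$ on $[0,1]$, which proves \eqref{eq:bern}.

Put $c_1=\frac12(2C_*)^{1-m}$. Then $|g|>c_1S$ on at least half of $E$, since otherwise \eqref{eq:TN} would give $S\le S/2$. On $[3L_0/4,L_0]$, the derivative of $z\mapsto z^\alpha$ varies by a factor of at most $4/3$. So $|g(z^\alpha)|>c_1S$ on a set of $z$ of measure at least $3L_0/32$. For such $z$ and $l=\lceil z\rceil$, \eqref{eq:bern} gives
\[
|g(l^\alpha)-g(z^\alpha)|\le C\,\frac{1+\Phi L_0^\alpha}{L_0}\,S\le\frac{c_1S}2
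\]
when the constant in the hypothesis is large enough. At least $3L_0/32$ integers $l\in I$ arise in this way.
\end{proof}

\section{Proof of Lemma \ref{lem:land}}\label{app:land}

\begin{proof}
Fix $t$ with $\nu(t)>0$, and write $\gamma=\gamma_t$. Let $R=\sum_{l\ne t}\nu(l)e^{s_l(w^*)}$, which is independent of $y_t$. For $u\in[-1,1]$ define
\[
p(u)=\frac{\nu(t)e^{au}}{\nu(t)e^{au}+R},\qquad f(u)=\E\,p(u).
\]
Since $\nu(t)\le8/9$, we have $f'(u)=a\,\E[p(u)(1-p(u))]\asymp\nu(t)$.

Expand $f(\cos\theta)=\sum_{j\ge0}c_j\cos j\theta$. Integration by parts gives, for $j\ge1$,
\[
c_j=\frac2{\pi j}\int_0^\pi f'(\cos\theta)\sin\theta\,\sin j\theta\,d\theta .
\]
Thus $c_1\asymp\nu(t)$. Also $|c_j|\le c_1$, because $|\sin j\theta|\le j\sin\theta$ on $[0,\pi]$.

The variables $w^{*\top}y_t$ and $w^\top y_t$ are standard normal with correlation $m$. Therefore
\[
F_t(m)=a\,\E\big[f(\cos(\gamma w^{*\top}y_t))\cos(\gamma w^\top y_t)\big]
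=a\sum_{j\ge0}c_j\,e^{-\gamma^2(j^2+1)/2}\cosh(j\gamma^2m).
\]
This function is smooth and even. Differentiate it and use $\sinh(jz)\le je^{(j-1)z}\sinh z$ with $z=\gamma^2m\le\gamma^2$. The $j$-th term of $F_t'$ is at most $j^2e^{-\gamma^2(j-1)^2/2}$ times the first in absolute value. Since $\gamma\ge2\pi$, these factors sum to less than $1/2$ over $j\ge2$. This proves \eqref{eq:Fprime}.

The expected log-partition function is the same at $w$ and at $w^*$. Hence $\KL=\sum_t\big(F_t(1)-F_t(|m|)\big)$. Finally,
\[
\int_{|m|}^1\gamma^2e^{-\gamma^2}\sinh(\gamma^2u)\,du
=\tfrac12\big(1-e^{-\gamma^2(1+|m|)}\big)\big(1-e^{-\gamma^2(1-|m|)}\big)
\asymp\min\{1,\ t^{2\alpha}(1-|m|)\},
\]
which gives \eqref{eq:KL}.
\end{proof}

\end{document}
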